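# The Successive Approximate Algorithm for Convex Approximation Can Take Exponentially Many Steps

Claude

*Autonomous unpublished manuscript*

Xu's successive approximate algorithm reaches the best approximation from a polyhedron in finitely many steps. We ask how many steps it needs on the cone of $m$-convex vectors on $N$ nodes. For monotone approximation ($m=1$) it needs at most $N$. For $m\ge 2$, $N\ge 2m+7$, and any nodes and weights, a change of one data value can cost more than $2^{\lfloor (N-m-1)/(m+6)\rfloor}$ steps when the algorithm is restarted from the old solution. That many steps may reduce the error by an arbitrarily small fraction. For fixed $m\ge2$, equally spaced nodes, and equal weights, the worst case over the data is $2^{\Theta(N)}$ steps from *every* starting point other than a polynomial of degree less than $m$.

## 1. INTRODUCTION

Let $K$ be a polyhedron cut out by $r$ half-spaces of a Hilbert space, and let $y\notin K$. Dykstra's algorithm [1] converges to the best approximation $P_K(y)$ at a geometric rate, by a theorem of Deutsch and Hundal [2]. Xu [3] proposed instead the *successive approximate algorithm*. From any $x_0\in K$ it generates a uniquely determined sequence $x_0,\dots,x_k=P_K(y)$ with decreasing errors. His bound for $k$ can be of order $2^r$. He remarks that $k$ depends on the problem and on $x_0$, and may be much smaller.

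For applications Xu refers to [2], which treats isotone and convex regression. It is therefore natural to ask whether $k$ is small for these two problems, at least when the starting point is chosen sensibly. We answer this question for the worst case over the data, and for convexity of every order.

Exponential lower bounds are known for several related methods. The closest is due to Morin, Prabhu, and Zhang [4]. It concerns the gravitational method for linear programming [5], whose trajectories are related to Xu's sequences by Lemma 2 below. Others concern the simplex method [6], solution paths of parametric quadratic programs [7, 8], Wolfe's algorithm [9, 10], and the Lawson–Hanson algorithm [10]. In those constructions the polyhedron or the point set is designed for the purpose. Here the cone is prescribed, and in the last part of our Theorem the starting point is prescribed too. Only the vector to be approximated remains free. We know of no earlier superpolynomial lower bound for an active-set method on convex regression.

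The proof uses total positivity [11] to show that the direction in which one constraint drives another is decided by a parity. This lets us build a binary counter inside the cone. Multiplying the number of segments by adding variables of a much smaller scale is an idea found in [6, 8].

## 2. MAIN RESULTS

Fix nodes $\theta_1<\dots<\theta_N$ and weights $\omega_l>0$. Let $X=\mathbb R^N$ with $\langle x,y\rangle=\sum_l\omega_lx^{(l)}y^{(l)}$. Let $m\ge1$ and $r=N-m\ge2$. Define $d_i\in X$ by the divided differences

$$z_i(x)=\langle d_i,x\rangle=m!\,[\theta_i,\dots,\theta_{i+m}]x,\qquad i=1,\dots,r,$$

and put

$$K=\{x\in X\mid z_i(x)\ge0,\ i=1,\dots,r\}.$$

This is the cone of *$m$-convex* vectors. The $d_i$ are linearly independent. The vectors orthogonal to all of them are the restrictions of polynomials of degree less than $m$, which we simply call *polynomials*. The *uniform case* is $\theta_l=l$, $\omega_l=1$. For $m=2$ the constraints then read $x^{(i)}-2x^{(i+1)}+x^{(i+2)}\ge0$.

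Given $x_0\in K$ and $y\notin K$, the algorithm of [3] takes the following form.

**Step 0.** Add a polynomial to $x_0$ so that the result $x_0'$ satisfies $x_0'-y\in\operatorname{span}\{d_i\}$. Let $x_1$ be the last point of $K$ on the segment from $x_0'$ to $y$.

**Step $j$.** If $x_j\ne P_K(y)$, find a set $I\subset\{i\mid z_i(x_j)=0\}$ with two properties. The projection $P_I$ of $y$ on $\{z_i=0,\ i\in I\}$ has the form $y+\sum_{i\in I}\lambda_id_i$ with all $\lambda_i\ge0$, and the segment from $x_j$ to $P_I$ contains a point of $K$ other than $x_j$. Let $x_{j+1}$ be the last point of $K$ on this segment.

By the Theorem of [3], such a set exists, $x_{j+1}$ does not depend on its choice, and $x_k=P_K(y)$ for some $k=k(x_0,y)<2^r$.

THEOREM. (i) *If $m=1$, then $k(x_0,y)\le N$ for all nodes, weights, $x_0\in K$, and $y\notin K$.*

(ii) *Let $m\ge2$, $L=\lfloor (N-m-1)/(m+6)\rfloor\ge1$, and $0<\varepsilon<1$. For any nodes and weights there are vectors $y'$ and $y\notin K$, differing only in the first entry, such that the sequence for $y$ with starting point $x_0=P_K(y')$ satisfies $k(x_0,y)>2^L$ and*

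$$\|x_j-P_K(y)\|\ge(1-\varepsilon)\|x_1-P_K(y)\|,\qquad 1\le j\le2^L.\tag{2.1}$$

(iii) *For each $m\ge2$ there are constants $c_m>0$ and $N_m$ with the following property. In the uniform case with $N\ge N_m$, for every $x_0\in K$ that is not a polynomial, there is a nonempty open set of vectors $y\notin K$ for which*

$$2^{c_mN}\le k(x_0,y)<2^{N-m}.$$

The exception in (iii) is necessary, but it is of no computational use. If $x_0$ is a polynomial, then $k\le2$, and Step 1 is the original approximation problem.

## 3. PROOF OF MAIN RESULTS

Let $G_{ij}=\langle d_i,d_j\rangle$, so that $G_{ij}=0$ for $|i-j|>m$. Let $h_i\in\operatorname{span}\{d_j\}$ be the dual basis: $z_i(h_i)=1$ and $z_j(h_i)=0$ for $j\neq i$. Index sets used as subscripts denote subvectors and submatrices. "Between" always means strictly between.

For a set $A$ of indices and $i\ne j$, put $\sigma_A(i,j)=0$ if some $m$ consecutive indices between $i$ and $j$ are all missing from $A$. Otherwise put $\sigma_A(i,j)=(-1)^s$, where $s$ is the number of indices between $i$ and $j$ that are missing from $A$. For $i\notin A$ let

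$$d_i^A=d_i+\sum_{j\in A}\alpha_jd_j$$

be the component of $d_i$ orthogonal to all $d_j$, $j\in A$.

LEMMA 1. (a) *If $i,j\in A$ are distinct, then $\operatorname{sgn}(G_{AA}^{-1})_{ij}=\sigma_A(i,j)$.*

(b) *If $i\notin A$, then $\operatorname{sgn}\alpha_j=\sigma_A(i,j)$ for $j\in A$, and $\operatorname{sgn}\langle d_i^A,d_j\rangle=-\sigma_A(i,j)$ for $j\notin A\cup\{i\}$.*

*Proof.* This is a standard argument of total positivity. By the recursion for divided differences, the matrix of $x\mapsto(z_i(x))$ is a product of $m$ bidiagonal matrices with negative diagonal and positive superdiagonal. Let $R$ be the product of their entrywise absolute values. Then

$$\tilde G:=((-1)^{i+j}G_{ij})=R\operatorname{diag}(\omega_l^{-1})R^T.$$

Consider minors with increasing row indices $(i_l)$ and column indices $(j_l)$. A minor of a factor of $R$ is positive if all $j_l-i_l\in\{0,1\}$, and zero otherwise. By the Cauchy–Binet formula, a minor of $R$ is positive if all $0\le j_l-i_l\le m$, and zero otherwise. For positivity use the intermediate indices $\min(i_l+s,j_l)$, $0\le s\le m$. In the same way, using $\max(i_l,j_l)$, a minor of $\tilde G$ is positive if all $|i_l-j_l|\le m$, and zero otherwise.

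Write $A=\{a_1<a_2<\cdots\}$, $i=a_s$, $j=a_t$, $s<t$. By Cramer's rule, $(G_{AA}^{-1})_{ij}$ is a positive multiple of

$$(-1)^{(j-i)-(t-s)}\det\tilde G_{A\setminus\{j\},\,A\setminus\{i\}}.$$

The determinant is positive exactly when $a_{l+1}-a_l\le m$ for $s\le l<t$. This proves (a).

For (b), the vector $(1,\alpha)$ is a positive multiple of column $i$ of the inverse Gram matrix of $A\cup\{i\}$. For $j\notin A\cup\{i\}$, the Gram matrix of $d_i^A,d_j^A$ is the inverse of the $\{i,j\}$ block of the inverse Gram matrix of $A\cup\{i,j\}$. Apply (a) in both cases. ∎

We shall work with auxiliary cones. Partition $\{1,\dots,r\}$ into sets $E,D,U$ of *fixed*, *deleted*, and *open* indices, and put

$$Q=Q(E,D)=\{x\mid z_E(x)=0,\ z_U(x)\ge0\}.$$

A *flow* in $Q$ with *target* $y$ is a continuous curve $\xi:[0,\infty)\to Q$ with finitely many linear pieces, on each of which

$$\xi'=y+\sum_{i\notin D}\lambda_id_i,\qquad \lambda_i\ge0\ \text{ and }\ \lambda_iz_i(\xi)=0\quad(i\in U).\tag{3.1}$$

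A *corner* is a time at which $\xi'$ jumps. On each piece put

$$A=E\cup\{i\in U\mid\lambda_i>0\}.$$

Then $\xi'$ is the orthogonal projection of $y$ on $\{z_A=0\}$. We abbreviate $z_i(\xi(t))$ to $z_i$ or $z_i(t)$. Statements about $A$ or about derivatives on an interval disregard the corners. The estimate (3.2) below is the usual one for sweeping processes [12].

LEMMA 2. (a) *For each target $y$ there is a unique flow from each point of $Q$, and its last velocity is $P_Q(y)$. Flows in $Q$ with targets $y,\tilde y$ satisfy*

$$\|\xi(t)-\tilde\xi(t)\|\le\|\xi(0)-\tilde\xi(0)\|+t\|y-\tilde y\|.\tag{3.2}$$

*The number of corners does not decrease under sufficiently small changes of the initial point and the target.*

(b) *Let $\xi$ be the flow in $K$ from $x_0'$ with target $y\notin K$. The values of $\xi(t)/(1+t)$ at its successive corners are $x_1,x_2,\dots$ if $x_1\ne x_0'$, and $x_2,x_3,\dots$ if $x_1=x_0'$. In particular, $k(x_0,y)$ is at least the number of corners of the flow from $x_0$.*

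*Proof.* (a) Let $T(x)$ be the cone obtained from $Q$ by omitting the inequalities that are strict at $x$. From $x$, move with velocity $v=P_{T(x)}(y)$ for as long as the point stays in $Q$. The Kuhn–Tucker conditions give (3.1).

Suppose the motion stops at $\hat x$. The constraints with $\lambda_i\ne0$ are still tight there. Hence $v$ is the best approximation to $y$ from a cone containing $T(\hat x)$, while $v\notin T(\hat x)$. So $\|y-v\|$ strictly increases at the next piece, and there are finitely many pieces. The last velocity lies in $Q\subset T(x)$, so it is $P_Q(y)$.

By (3.1), $\langle\xi'-\tilde\xi',\xi-\tilde\xi\rangle\le\langle y-\tilde y,\xi-\tilde\xi\rangle$. This gives (3.2) and uniqueness. Finally, enclose the corners of $\xi$ in disjoint bounded intervals. A curve sufficiently close to $\xi$ on these intervals is affine on none of them.

(b) On a piece with velocity $v$, the point $\xi(t)/(1+t)$ moves along a segment towards $v$, and it has the same tight constraints as $\xi(t)$. In Step $j$ the point $P_I$ lies in $T(x_j)$, since a nontrivial move towards it is possible. By the Kuhn–Tucker conditions $P_I=P_{T(x_j)}(y)$. Likewise $y\in T(x_0')$ if $x_1\ne x_0'$. Thus the two constructions agree. The flows from $x_0$ and $x_0'$ differ by a constant polynomial. ∎

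A *position* is a triple $(E,D,x)$ with $x\in Q(E,D)$. Its *value* is the largest number of corners of a flow from $x$ in $Q(E,D)$, over all targets. We allow two *moves* on an open index $i$.

- To *delete* $i$, transfer it to $D$.
- To *press* $i$, follow the flow with target $-d_i$ until $z_i=0$, and then transfer $i$ to $E$. If $z_i(x)=0$ already, then $x$ does not change, and we say that we *fix* $i$.

During the pressing of $i$ we have $i\notin A$ and $\xi'=-d_i^A$. Thus $z_i'=-\|d_i^A\|^2<0$, and the move ends. By Lemma 1, for open $j\neq i$,

$$j\in A\ \Rightarrow\ \sigma_A(i,j)=-1,\qquad\quad j\notin A\ \Rightarrow\ \operatorname{sgn}z_j'=\sigma_A(i,j).\tag{3.3}$$

LEMMA 3. *A move does not increase the value of a position.*

*Proof.* Let $y$ be a target attaining the value of the new position, and let $\xi$ be its flow. If $i$ was deleted, then for large $\Lambda$ the curve $\xi(t)+\Lambda th_i$ is a flow in the old cone, with target $y+\Lambda h_i$. It has the same corners as $\xi$.

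Suppose pressing $i$ leads from $x$ to $\hat x$. Let $\xi_\Lambda$ and $\varphi$ be the flows from $x$ in the old cone with targets $y-\Lambda d_i$ and $-d_i$. Once $\varphi$ reaches $\hat x$ it stays there. Put $\kappa=\frac12\min_{A\not\ni i}\|d_i^A\|^2$. For large $\Lambda$, on every piece of $\xi_\Lambda$ with $i\notin A$,

$$z_i'=\langle d_i^A,y\rangle-\Lambda\|d_i^A\|^2\le-\kappa\Lambda.$$

Hence $z_i(\xi_\Lambda(t))=0$ for $t\ge t_\Lambda:=z_i(x)/(\kappa\Lambda)$. From that time on, $\xi_\Lambda$ is a flow in the new cone with target $y$.

The curve $\varphi(\Lambda t)$ is the flow with target $-\Lambda d_i$, and $\varphi(\Lambda t_\Lambda)=\hat x$. So (3.2) gives $\|\xi_\Lambda(t_\Lambda)-\hat x\|\le t_\Lambda\|y\|\to0$ as $\Lambda\to\infty$. Lemma 2(a) completes the proof. ∎

Until the proof of the Theorem we assume $m\ge2$. We call $(E,D)$ a *counter of length $L\geq1$* if

$$U=\{p_0<u_1<v_1<p_1<\dots<u_L<v_L<p_L\}$$

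and the following conditions hold.

(C1) The number of deleted indices between any two open indices is even.

(C2) No $m$ consecutive indices between $p_0$ and $p_L$ all lie in $D\cup\{u_1,v_1,\dots,u_L,v_L\}$.

(C3) The $m-1$ indices following each of $p_1,\dots,p_L$ are deleted.

LEMMA 4. *Let $(E,D)$ be a counter of length $L$. Let $x\in Q(E,D)$ satisfy $z_{p_0}(x)=1$ and $z_j(x)=0$ for the other open $j$. Put*

$$w=\sum_{l=1}^L\delta^{2l}(h_{u_l}+h_{v_l}+\delta h_{p_l}).$$

*For all sufficiently small $\delta>0$, the flow from $x$ with target $y=w-h_{p_0}$ has velocity $y$ on $(0,1)$ and has at least $2^L$ corners in $(1,1+\delta)$.*

*Proof.* We first establish two rules.

*Rule 1. If $p_l\notin A$, then every open $j>p_l$ satisfies $j\notin A$ and $z_j'=z_j(w)>0$.*

Projecting (3.1) on $\{z_E=0\}$ gives $\xi'=y+\sum_{i\in U}\lambda_id_i^E$. For open $i<p_l<j$, condition (C3) and Lemma 1 give $\langle d_i^E,d_j\rangle=0$. Summing over the open $j>p_l$, we obtain

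$$0=\sum_j\lambda_jz_j'=\sum_j\lambda_jz_j(w)+\Big\|\sum_j\lambda_jd_j^E\Big\|^2.$$

So all these $\lambda_j$ vanish, and the rule follows.

In particular, $\xi'=y$ and $z_{p_0}'=-1$ whenever $p_0\notin A$. Hence $p_0\notin A$ on $(0,1)$ and $p_0\in A$ on $(1,\infty)$.

*Rule 2. There is $\mu\in(0,1)$ such that the following holds for all small $\delta$, whenever $p_0\in A$ and $j>p_0$ is open. If $\sigma_A(p_0,j)=-1$, then $j\notin A$ and $\mu\le z_j'\le1/\mu$. If $\sigma_A(p_0,j)=1$, then either $j\in A$ or $\mu\le-z_j'\le1/\mu$.*

For $\delta=0$ the projection of $y$ on $\{z_A=0\}$ is $-h_{p_0}+d/\|d\|^2$, where $d=d_{p_0}^{A\setminus\{p_0\}}$. By Lemma 1, the coefficient $\lambda_j$ then has the sign $\sigma_A(p_0,j)$ if $j\in A$, and $z_j'$ has the opposite sign if $j\notin A$. There are finitely many sets $A$, so the nonzero signs and the bounds persist for small $\delta$. Since $\lambda_j\ge0$, the rule follows.

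We say that $j$ *rises* when $\sigma_A(p_0,j)=-1$ and *falls* when $\sigma_A(p_0,j)=1$. While $j$ falls, $z_j$ decreases at a speed in $[\mu,1/\mu]$ until it vanishes, and after that $j\in A$.

Assume also $\delta\le\mu^5/10$. We prove the following claim by downward induction on $l$.

*Claim. Let $t_0<t_1<t_2$ and $T=t_1-t_0$. Suppose that*

- *$z_j(t_0)=0$ for all open $j>p_l$;*
- *$p_l\notin A$ on $(t_0,t_1)$;*
- *$p_0,\dots,p_l\in A$ on $(t_1,t_2)$;*
- *$t_2-t_1\ge\delta^{2l+1}T$.*

*Then $z_j(t_2)=0$ for all open $j>p_l$, and there are at least $2^{L-l}$ corners in $[t_1,t_2)$. If $l<L$, there are that many in $(t_1,t_2)$.*

For $l=L$, the time $t_1$ is a corner because $A$ changes there. Let $l<L$. Write $u,v,p$ for $u_{l+1},v_{l+1},p_{l+1}$, and put $s=\delta^{2l+2}T$. By Rule 1,

$$z_u(t_1)=z_v(t_1)=s,\qquad z_p(t_1)=\delta s.$$

Also $t_2-t_1\ge s/\delta$.

On $(t_1,t_2)$ an even number of the open indices below $p_l$ are missing from $A$. This is trivial for $l=0$. For $l\ge1$ it follows from (C1), (C2), and Rule 2, because $p_l\in A$. So on this interval $u$ falls, $v$ falls if $u\in A$ and rises otherwise, and $p$ falls or rises according as an even or odd number of $u,v$ are missing from $A$. The motion therefore has three stages.

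1. The quantity $z_u$ vanishes at a time $\tau_2$ with $\mu s\le\tau_2-t_1\le s/\mu$. Until then $v$ rises and $p$ falls. Thus $z_p$ vanishes at a time $\tau_1\in(t_1,t_1+\delta s/\mu]$, and $p\in A$ on $(\tau_1,\tau_2)$. Moreover $\tau_2-\tau_1\ge\mu s/2$.

2. After $\tau_2$ the index $v$ falls, starting from $0<z_v(\tau_2)\le2s/\mu^2$. So $z_v$ vanishes at a time $\tau_3\le\tau_2+2s/\mu^3$. Meanwhile $p$ rises, and $0<z_p(\tau_3)\le2s/\mu^4$.

3. After $\tau_3$ the index $p$ falls, and $z_p$ vanishes at a time $\tau_4\le\tau_3+2s/\mu^5$. Then $u,v,p\in A$ until $t_2$.

All these times precede $t_2$, because $\tau_4-t_1\le5s/\mu^5\le s/(2\delta)$.

The claim for $l+1$ applies to $(t_0,\tau_1,\tau_2)$, since

$$\delta^{2l+3}(\tau_1-t_0)\le2\delta s\le\tau_2-\tau_1.$$

It gives $z_j(\tau_2)=0$ for open $j>p$. It therefore applies again to $(\tau_2,\tau_4,t_2)$, since $t_2-\tau_4\ge s/(2\delta)\ge\tau_4-\tau_2$. Each application supplies $2^{L-l-1}$ corners, and the two time intervals are disjoint. This proves the claim.

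Now take $l=0$ and $(t_0,t_1,t_2)=(0,1,1+\delta)$. ∎

We describe the roles of consecutive indices by words, in which the letters $E$ and $D$ stand for a fixed and a deleted index. Our counters will be assembled from the word

$$u\ E\ v\ p\ D^{m-1}\ E\ {*}\ E,\tag{3.4}$$

where $*$ is $D$ for even $m$ and $E$ for odd $m$. It has length $m+6$ and contains an even number of deleted indices.

Lemmas 1–4 suffice for parts (i) and (ii). For part (iii) we must reach a counter by moves from an arbitrary point. This requires many indices that have $z_j=0$ and are still open. The next two lemmas concern the uniform case, in which $G_{ij}$ depends only on $|i-j|$.

Let $\beta$ be the even one of $m-2$ and $m-1$. A *guarded block* is an interval $J$ of open indices that occurs, with open *guards* $a$ and $b$, in the pattern

$$D\ a\ D^\beta\ J\ b\ D^{m-1}$$

or in its mirror image. Outside $J$, the only undeleted indices within distance $m$ of $J$ are $a$ and $b$.

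LEMMA 5. (a) *Let $J$ be a guarded block and $V=(z_J^TG_{JJ}^{-1}z_J)^{1/2}$. While an index outside $J\cup\{a,b\}$ is pressed,*

$$V'\le-\kappa\lambda_a\qquad\text{whenever }V>0,$$

*where $\kappa>0$ depends only on $m$ and $|J|$. In particular, if $z_J=0$ before the move, then $z_J=0$ after it.*

(b) *Let $i$ be pressed, and let $Z\subset U\setminus\{i\}$ satisfy $z_Z=0$ before the move. Suppose that for each $j\in Z$ we have $\sigma_{E\cup U}(i,j)=-1$, and that all open indices between $i$ and $j$ belong to $Z$. Then $z_Z=0$ after the move.*

*Proof.* (a) We have

$$z_J'=G_{JJ}\lambda_J+G_{Ja}\lambda_a+G_{Jb}\lambda_b.$$

By Lemma 1(b), the vectors $\alpha=-G_{JJ}^{-1}G_{Ja}$ and $\tilde\alpha=-G_{JJ}^{-1}G_{Jb}$ have positive entries. Since $z_J\cdot\lambda_J=0$ and $z_J\ge0$,

$$VV'=-\lambda_a\,\alpha\cdot z_J-\lambda_b\,\tilde\alpha\cdot z_J\le-\kappa\lambda_aV.$$

(b) Consider a piece at whose beginning $z_Z=0$. If $Z\not\subset A$, take $j\in Z\setminus A$ nearest to $i$. Then $\sigma_A(i,j)=-1$, so $z_j'<0$ by (3.3), which is impossible. Hence $Z\subset A$, and $z_Z=0$ throughout the piece. ∎

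LEMMA 6. *For each $q\ge1$ there is an integer $\ell=\ell(m,q)$ with the following property. In any position, let $W$ consist of $4\ell$ consecutive open indices. Then moves on indices of $W$ produce a guarded block $J$, whose pattern lies in $W$, with $|J|=q$ and $z_J=0$. These moves delete no $m$ consecutive indices, and they leave the two ends of $W$ open.*

*Proof.* Consider the pattern

$$e\ D^{m-1}\ S\ D\ a\ D^\beta\ J\ b\ D^{m-1},\tag{3.5}$$

where $e$ is a single index, $S$ is an interval of $n$ indices, and $|J|=q$. Let $\ell$ be its length. The number $n$ will be chosen below. Once the pattern or its mirror image has been placed in $W$, we make the indicated deletions. We then press the indices of $S$ in order, beginning with the one nearest to $e$.

(a) *A sufficient condition for success.* The distance between $S$ and $J$ exceeds $m$, so their spans are orthogonal. By Lemma 1,

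$$d:=d_a^{S\cup J}=d_a+\sum_{j\in J}\alpha_jd_j-\sum_{i\in S}\rho_id_i,$$

where $\alpha>0$ is as in Lemma 5 and $\rho=G_{SS}^{-1}G_{Sa}>0$. Let $x$ and $\hat x$ be the points before and after the pressing of $S$. Let $Y_j$ be the total integral of $\lambda_j$ during these moves. The vector $d$ is orthogonal to every undeleted $d_j$ with $j\ne a,b,e$. Therefore

$$\langle d,\hat x-x\rangle=Y_a\|d\|^2+Y_b\langle d,d_b\rangle+Y_e\langle d,d_e\rangle.$$

By Lemma 1, $\langle d,d_b\rangle<0$, and $\langle d,d_e\rangle<0$ if $m$ is even. If $m$ is odd, our order of pressing gives $\sigma_A(i,e)=1$ while $i\in S$ is pressed, so $Y_e=0$ by (3.3). In both cases the right side is at most $G_{aa}Y_a$.

Since $z_S(\hat x)=0$, we have $\langle d,\hat x\rangle\ge0$. Hence

$$G_{aa}Y_a\ge\rho\cdot z_S(x)-z_a(x)-\alpha\cdot z_J(x).$$

By Lemma 5(a), $z_J(\hat x)=0$ as soon as $\kappa Y_a$ is at least the initial value of $V$. So there is a constant $C=C(m,q)$, independent of $n$, such that $z_J(\hat x)=0$ whenever

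$$\rho\cdot z_S(x)\ge C\sum_{j\in J\cup\{a\}}z_j(x).\tag{3.6}$$

(b) *The sum of the $\rho_i$ tends to infinity with $n$.* This sum equals $\langle f,d_a\rangle$, where $f=\sum_{i\in S}(G_{SS}^{-1}\mathbf 1)_id_i$. The vector $f$ is supported on the $n+m$ nodes involved in $S$. On these nodes its $m$th differences equal $1$, and it is orthogonal to the polynomials of degree less than $m$. It is thus the discrete Chebyshev polynomial of degree $m$ with leading coefficient $1/m!$.

Rescale these nodes to $[0,1]$. The discrete moments converge, so $n^{-m}f$ converges coefficientwise to the corresponding shifted Legendre polynomial. Its value $\gamma$ at $1$ is positive.

In the orientation (3.5), the support of $d_a$ meets these nodes in the last $m-1$ of them. The entries of $d_a$ there have the sum

$$\sum_{l=0}^{m-2}(-1)^{m-l}\binom ml=m-1.$$

Hence $n^{-m}\sum_i\rho_i\to(m-1)\gamma>0$. Choose $n$ so that $\sum_i\rho_i\ge2(q+1)C$.

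(c) *Some placement satisfies* (3.6). Let $W'$ consist of the middle $2\ell$ indices of $W$. Consider all placements, in both orientations, with $J\cup\{a\}\subset W'$. They lie in $W$ and avoid its ends.

An index of $W'$ belongs to $J\cup\{a\}$ in at most $2(q+1)$ placements. It also occupies each of the $n$ places of $S$ in at least one placement: orient the pattern so that $J$ lies towards the farther end of $W'$.

All $z_j(x)$ with $j\in W$ are nonnegative. Summed over the placements, the left side of (3.6) is therefore at least $(\sum_i\rho_i)\sum_{W'}z_j(x)$, and the right side is at most $2(q+1)C\sum_{W'}z_j(x)$. So (3.6) holds for some placement. ∎

*Proof of the Theorem.* (i) This is the monotonicity familiar from pooling adjacent violators [13]. For $m=1$, Lemma 1 gives $G_{ij}\le0$ for $i\ne j$, and $G_{AA}^{-1}\ge0$ entrywise.

Let $\lambda$ and $\tilde\lambda$ be the multipliers of the flow in $K$ before and after a corner, and let $A$ be the support of $\lambda$. For $i\in A$, the derivative $z_i'$ is zero before the corner and nonnegative after it. Hence

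$$G_{AA}(\tilde\lambda-\lambda)_A\ge-\sum_{j\notin A}G_{Aj}\tilde\lambda_j\ge0,$$

and so $\tilde\lambda\ge\lambda$. The support determines the velocity, so it grows strictly at each corner. It is nonempty in Step 1, because $y$ violates a constraint that is tight at $x_1$. Thus $k-1\le r=N-1$.

(ii) Take $p_0=1$, follow it by $L$ copies of (3.4), and delete the remaining indices. This gives a counter of length $L$. The flow of Lemma 4 from $h_1$ reaches $w$ at time $1$. So the flow $\xi$ from $w$ in $Q=Q(E,D)$, with target $w-h_1$, has at least $2^L$ corners in $(0,\delta)$.

Let $\eta$ be the vector supported on the first node with $z_1(\eta)=1$. Then $\eta=h_1+\pi$ for a polynomial $\pi$. Put $h=\sum_{i\in D}h_i$ and, for large $\Lambda$,

$$x_0=w+\Lambda h,\qquad y'=x_0-\Lambda\sum_{i\in E}d_i,\qquad y=y'-\eta.$$

The Kuhn–Tucker conditions give $x_0=P_K(y')$. We have $x_0'=x_0-\pi$. Since

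$$\sum_{i\in E}z_i(y)=-\Lambda\Big\|\sum_{i\in E}d_i\Big\|^2<0=\sum_{i\in E}z_i(x_0'),$$

we also have $y\notin K$ and $x_1=x_0'$.

Consider the curve

$$\xi(t)+(1+t)(\Lambda h-\pi).$$

For large $\Lambda$ it satisfies the deleted inequalities. It also satisfies (3.1) with target $y$, the multipliers on $E$ being $\lambda_i+\Lambda\ge0$. Hence it is the flow in $K$ from $x_0'$, and $k>2^L$ by Lemma 2(b).

Its last velocity is $P_K(y)=P_Q(w-h_1)+\Lambda h-\pi$. Thus for each $1\le j\le2^L$ there is $t\in[0,\delta)$ with

$$x_j-P_K(y)=\frac{\xi(t)}{1+t}-P_Q(w-h_1).$$

As $\delta\to0$ we have $w\to0$ and $\|\xi(t)\|\le\|w\|+\delta\|w-h_1\|\to0$. So all these errors tend uniformly to $-P_Q(-h_1)$.

This limit is not zero. Otherwise $h_1$ would lie in $\operatorname{span}\{d_i\mid i\notin D\}$. But $h_1=\sum_i(G^{-1})_{1i}d_i$ has only positive coefficients by Lemma 1, and $D\ne\varnothing$. Hence (2.1) holds for small $\delta$.

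(iii) Some $z_{i_0}(x_0)$ is positive. The isometry $x^{(l)}\mapsto(-1)^mx^{(N+1-l)}$ preserves $K$ and reverses the order of the constraints. So we may assume $i_0\le(r+1)/2$. Take $q=m+15$, let $\ell$ be as in Lemma 6, and put

$$L=\left\lfloor\frac{r-i_0-m-1}{4\ell}\right\rfloor.$$

For large $N$ we have $L\ge c_mN$ with $c_m>0$. We shall pass by moves from $(\varnothing,\varnothing,x_0)$ to a counter of length $L$.

(a) *Reserving a positive constraint.* Put $i_1=i_0+2$. Delete all indices below $i_0$, the index $i_0+1$, and the $m-1$ indices following $i_1$. While any index other than $i_0,i_1$ is pressed,

$$z_{i_0}'=G_{i_0i_0}\lambda_{i_0}+G_{i_0i_1}\lambda_{i_1}\ge0,$$

because $G_{i_0i_1}>0$ by Lemma 1. Thus $z_{i_0}$ stays positive.

(b) *Producing the blocks.* Starting at $i_0+m+2$, mark off $L$ consecutive sets of $4\ell$ indices, and apply Lemma 6 to each in turn. This gives guarded blocks $J_1<\dots<J_L$. Next press all open indices except $i_0,i_1$, the indices of the blocks, and their guards. By Lemma 5(a), $z_{J_l}=0$ for every $l$ at the end. No $m$ consecutive indices above $i_0$ are deleted.

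(c) *Removing the inner guards.* To *trim* one end of a block, take its three outermost open indices at that end. Fix the first and third, and either fix or delete the second. Trimming does not move the point and creates no run of $m$ deleted indices. It lets us choose the parity of the number of deleted indices at that end.

For $l=1,\dots,L-1$ proceed as follows. Let $Z$ always denote the set of currently open indices of $J_1\cup\dots\cup J_l$. Inductively, $z_Z=0$, all open indices between members of $Z$ belong to $Z$, and the number of deleted indices between any two members of $Z$ is even. Let $g$ be the right guard of $J_l$, and let $g'$ be the left guard of $J_{l+1}$.

First trim the right end of $J_l$ so that an odd number of deleted indices lie between $Z$ and $g$. Press $g$. Then $z_Z$ stays zero by Lemma 5(b), and the later blocks stay zero by Lemma 5(a).

Next trim the right end of $J_l$ again, and trim the left end of $J_{l+1}$. Do this so that an odd number of deleted indices separate $g'$ from $Z$, and an odd number separate it from the open part of $J_{l+1}$. Press $g'$. Both sets stay zero by Lemma 5(b), and the later blocks stay zero by Lemma 5(a). The number of deleted indices between the two sets is even, so the inductive hypothesis holds for $l+1$.

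(d) *Completing the counter.* Trim the right end of $J_L$ twice, and delete its right guard. Among $i_0$, $i_1$, and the left guard of $J_1$, let $p_0$ be the largest index with $z_{p_0}>0$. It exists by (a). Of the other two, delete any below $p_0$ and fix any above it. Trim the left end of $J_1$ so that an even number of deleted indices separate $p_0$ from the open part of $J_1$.

Each block now has exactly $m+6$ consecutive open indices, all with $z_j=0$. Fix and delete them according to (3.4). Conditions (C1)–(C3) hold, $z_{p_0}>0$, and $z_j=0$ for all other open $j$.

If $\xi(t)$ is a flow, so is $c\,\xi(t/c)$ for $c>0$. Hence Lemma 4 shows that the final position has value at least $2^L$. By Lemma 3, some flow in $K$ from $x_0$ has at least $2^L$ corners. By Lemma 2(a), the same holds for all nearby targets. None of these targets lies in $K$, since a target in $K$ gives a flow without corners. Lemma 2(b) gives $k(x_0,y)\ge2^L\ge2^{c_mN}$, and the upper bound is that of [3]. ∎

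We close with two remarks. In the uniform case with $m$ fixed, the step count in (ii) is attained by integer data with $O(N^2)$ binary digits per entry. Indeed, the multipliers and the derivatives $z_j'$ depend linearly on the numbers $z_i(y)$, with coefficients that are quotients of minors of the integer matrix $G$. These minors have size $2^{O(N)}$. So $1/\mu$, $1/\delta$, and $\Lambda$ can be taken to be integers of size $2^{O(N)}$, and it remains to multiply the data by $\delta^{-2L-1}\det G$.

The Theorem concerns worst-case data and says nothing about random data. It also leaves the exact exponential rate open. For convex approximation the base lies between $2^{1/8}$ and $2$.
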